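# Hiding Among the Neighbors: A Nearly Tight Characterization of the Accuracy Achievable with One Shuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, McMillan and Talwar [FMT20] determined how much a random shuffle of $n$ records strengthens the privacy of an adaptive sequence of locally private randomizers. We ask how accurate *any* differentially private protocol run on shuffled records can be, and answer this question for every workload of linear queries.

For a workload $W$ on a domain of size $k$, with $\varepsilon\le1$, $\delta\le 1/n$ and $n\gtrsim k\log(1/\delta)/\varepsilon^2$, the optimal mean squared error is $\mathrm{pack}(W)\log(1/\delta)/\varepsilon^2$ up to a factor $O(\log^6 k)$. Here $\mathrm{pack}(W)$ is an explicit packing number. For counting queries it agrees, up to logarithms, with the spanning tree crossing number of computational geometry. The lower bound allows unlimited interaction. The upper bound uses one $O(\log k)$-bit message per client and $O(\log k)$ rounds. Its randomizers are not locally private: each client hides among clients with nearby values, whose presence is certified by earlier reports. This can improve on amplified local randomizers by a factor nearly linear in $k$. As corollaries we obtain nearly tight bounds for halfspace counting, orthogonal range counting, and summation over any bounded set of fixed dimension.

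## 1 Introduction

We study data analysis in which $n$ clients are placed in a secret, uniformly random order and then communicate with a server that knows them only by their positions. Anonymization of this kind was proposed in [BEM+17], and [EFM+19, CSU+19] showed that it strengthens local differential privacy. Feldman, McMillan and Talwar [FMT20] found the asymptotically correct form of this effect. Write
$$\tau=\frac{\log(1/\delta)}{\varepsilon^2}.$$
Their theorem shows that any adaptively chosen sequence of $\varepsilon_0$-DP local randomizers becomes $(\varepsilon,\delta)$-DP once $e^{\varepsilon_0}\lesssim n/\tau$.

The purpose of amplification is to approach the accuracy of a trusted curator, but an amplification bound does not say what accuracy shuffling can buy. The known limits concern individual problems and assume that all clients apply one fixed randomizer. Under that assumption, and for constant $\varepsilon$, real summation has squared error $\Omega(n^{1/3})$ [BBGN19]. Summation in the $d$-dimensional ball has squared error $\Omega(n^{d/(d+2)})$ [AFN+24], and frequency estimation has maximum error $\tilde\Omega(\min\{n^{1/4},\sqrt k\})$ [GGK+19]. Amplified local randomizers nearly attain these bounds, which suggests that amplification captures all the benefit of a shuffle. However, none of these lower bounds covers the adaptive protocols for which the theorem of [FMT20] is stated.

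In this paper we determine the power of that model for all linear queries. A workload is a finite set $W$ of functions $w:\mathcal D\to\mathbb R$, and the goal is to estimate each sum $w(X)=\sum_i w(x_i)$. For a distribution $\varphi$ on $W$, let $d_\varphi(x,y)^2=\mathbb E_{w\sim\varphi}(w(x)-w(y))^2$. Define
$$\mathrm{pack}(W)=\max_{\varphi}\ \max_{S\subseteq\mathcal D,\ |S|\ge2}\ |S|\cdot\min_{x\ne y\in S}d_\varphi(x,y)^2 .$$
We show that for $k=|\mathcal D|$ and $n\gtrsim k\tau$,
$$\mathrm{pack}(W)\,\tau\ \lesssim\ \text{optimal mean squared error}\ \lesssim\ \mathrm{pack}(W)\,\tau\,\log^6k .$$
Thus $\mathrm{pack}(W)$ plays the role that factorization norms play for large datasets in the central and non-interactive local models [NTZ13, ENU20].

The characterization has three consequences.

First, amplification does not capture all the benefit of a shuffle. For large $n$ and any workload that separates points, no protocol certified by the general amplification bound of [FMT20] beats $k$-ary randomized response by more than a constant factor (Proposition 4.3). For counting queries this means error of order $k\tau$, whereas $\mathrm{pack}(W)$ can be constant.

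Second, one short message per client is nearly as good as an unlimited conversation. Our lower bound allows every client to speak any number of times from her position.

Third, we can tell when one shuffle matches a trusted curator up to logarithms. It does for frequencies, intervals, sums in the plane, and halfspaces on worst-case point sets. It does not for rectangles or for sums in three dimensions. See Table 1.

| Workload | Central model | One message, fixed randomizer | This work (upper and lower bound) |
|---|---|---|---|
| Any $W$ with values in $[0,1]$ | squared factorization norm | at most $k$ | $\mathrm{pack}(W)$ [Thm. 3.1] |
| Frequencies, intervals | $1$ | at least $\min\{\sqrt n,k\}$ [GGK+19] | $1$ |
| Halfspaces on the worst $k$ points of $\mathbb R^d$ | $k^{1-1/d}$ [MN12] | at most $k$ | $k^{1-1/d}$ |
| Boxes in a $d$-dimensional grid | $1$ | at most $k$ | $k^{1-1/d}$ |
| Sums in the unit ball of $\mathbb R^d$ | $1$ | $n^{d/(d+2)}$ [BBGN19, AFN+24] | $\max\{1,n^{(d-2)/d}\}$ [Thm. 5.2] |

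**Table 1.** Squared error for constant $\varepsilon$ and $d$, omitting factors polylogarithmic in $n$, $k$ and $1/\delta$. Rows with a finite domain assume $n\gtrsim k\tau$. The bound from [GGK+19] concerns the maximum error over all queries.

The protocol builds on the clones of [FMT20]. Under local privacy, every client occasionally imitates every other value. This is costly because most values are far from her own. We arrange the domain in a tree and let a client imitate only her own ancestors. This protects a value only if enough clients lie near it, so the protocol processes batches of doubling size and uses each batch to certify which subtrees will be crowded in the next. Below the certified part of the tree, a client reveals a single hashed bit. Privacy follows by moving the target's report up the tree one edge at a time, with a different group of clones hiding each step. The guarantee is ordinary worst-case differential privacy of the entire transcript.

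These gains have a price. The protocol has no local privacy guarantee, and it requires the server and clients to follow the protocol, although the server may inspect everything it receives. We have not optimized constants or logarithmic factors.

**Related work:** Amplification bounds have been sharpened and extended for given randomizers, for example in [FMT23, TL26]. Several *unlinkable* messages per client give nearly central accuracy for sums and range queries [BBGN20, GGK+19]. Interactive protocols that shuffle afresh in each round are studied in [BHNS20, CJMP22]. Our lower bound does not apply when a client's messages are unlinkable.

Several of our ingredients have precedents. Protection by similar records appears in crowd-blending privacy [GHLP12], and privately testing a condition before relying on it is due to [DL09]. A tree of popular prefixes is grown from random samples in [ZKM+20]. The one-bit report at a random level follows [BNST17]. The likelihood identity in Lemma 3.5 is from [BBGN19], and the swap in the privacy proof adapts [EFM+19]. The tree construction follows the closest-pair method of [CW89]. For bit counting with a fixed randomizer, an $\Omega(\log(1/\delta))$ lower bound on squared error was proved in [GKMP20].

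## 2 Background and Preliminaries

Throughout, $n,k\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/n$. Logarithms are natural unless a base is shown. For simplicity of notation, transcripts take countably many values.

Distributions $P,Q$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An algorithm is $(\varepsilon,\delta)$-DP if its outputs on datasets differing in one entry are $(\varepsilon,\delta)$-indistinguishable. We use three standard properties (see [DR14]):

- Post-processing preserves indistinguishability.
- Mixing $(\varepsilon,\delta_\omega)$-indistinguishable pairs with common weights gives an $(\varepsilon,\mathbb E\delta_\omega)$-indistinguishable pair.
- The ends of a chain of $(\varepsilon_i,\delta_i)$-indistinguishable pairs are $(\sum\varepsilon_i,\ e^{\sum\varepsilon_i}\sum\delta_i)$-indistinguishable.

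We also use Bernstein's inequality. For a sum of independent centered variables bounded by $M$, with total variance at most $V$, each tail at $t$ has probability at most $\exp(-t^2/(2V+2Mt/3))$. In particular, the sum has absolute value at most $\sqrt{2VL}+ML$ except with probability $2e^{-L}$. The same holds for a centered hypergeometric variable, with $M=1$ and $V$ equal to its original mean [Hoe63].

**Definition 2.1 (Shuffled protocol).** Given $X=(x_1,\dots,x_n)$, a uniform permutation $\pi$ is drawn and kept secret. The client in position $i$ holds $y_i=x_{\pi(i)}$ and has independent private coins. The server and the $n$ positions then run an arbitrary interactive protocol. The transcript $z$ records the server's coins and all messages, with the positions that sent them. The protocol is $(\varepsilon,\delta)$-DP if the map $X\mapsto z$ is.

A protocol is *single-pass* if each position sends one message, $z_i=\mathcal R^{(i)}(z_{0:i-1},x_{\pi(i)})$, where $z_0$ is the server's coins. This is the setting of [FMT20] without the requirement that each $\mathcal R^{(i)}$ be locally private. It has *$R$ rounds* if the positions form $R$ consecutive batches of fixed sizes, and each batch uses one randomizer determined by the preceding transcript.

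For estimates $\hat w$ computed from the transcript, let
$$\mathrm{err}(W)=\max_{X\in\mathcal D^n}\ \max_{w\in W}\ \mathbb E(\hat w-w(X))^2 .$$

Each message depends only on the preceding transcript and on its sender's input and coins. Hence $\Pr[z\mid y_{1:n}]=f_0(z)\prod_i f_i(z,y_i)$ for some nonnegative functions $f_i$. This is the usual rectangle property of communication protocols.

**Lemma 2.2.** *Let the inputs be i.i.d. from $P$. Given $z$, the values $y_i$ are independent with laws $p_i(y)\propto P(y)f_i(z,y)$. Every estimate satisfies*
$$\mathbb E(\hat w-w(X))^2\ \ge\ \mathbb E\sum_{i=1}^n\sum_{\{x,y\}}p_i(x)p_i(y)(w(x)-w(y))^2,\tag{1}$$
*where the inner sum is over unordered pairs of distinct elements.*

*Proof.* The first claim is Bayes' rule. The conditional squared error is at least $\mathrm{Var}(w(X)\mid z)=\sum_i\mathrm{Var}_{p_i}(w)$, which is the double sum in (1). ∎

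## 3 Optimal Accuracy for Linear Queries

Our main theorem is the following.

**Theorem 3.1.** *There are absolute constants $C_1,C_2,c>0$ such that the following hold for every workload $W$ on a domain of size $k$.*

*(a) If $n\ge C_1\log^3k\cdot\log(k/\delta)/\varepsilon^2$, there is an $(\varepsilon,\delta)$-DP single-pass protocol with $O(\log k)$ rounds, messages of $O(\log k)$ bits, unbiased estimates, and*
$$\mathrm{err}(W)\le C_1\,\mathrm{pack}(W)\,\frac{\log(k/\delta)}{\varepsilon^2}\,\log^6k .$$

*(b) If $n\ge C_2k\tau$, every $(\varepsilon,\delta)$-DP shuffled protocol has $\mathrm{err}(W)\ge c\,\mathrm{pack}(W)\,\tau$.*

For large $C_2$, the hypothesis of (b) gives $k\le n\le1/\delta$. It then implies the hypothesis of (a), and the two bounds differ by a factor $O(\log^6k)$.

We prove (b) in Section 4. Part (a) follows from a result about counts in a tree, which does not refer to any workload.

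Let $T$ be a rooted binary tree with leaf set $\mathcal D$ in which every inner node has two children. Let $o$ be its root and $D$ its depth, so that $\log_2k\le D\le k-1$. Write $u\preceq v$ if $u$ is an ancestor of $v$ or equals $v$. Write $v^-$ for the parent of $v$, with $o^-=o$. Let $N_v=|\{i:v\preceq x_i\}|$, and set
$$L=10\log(k/\delta),\qquad \lambda=\lceil2^{14}D^2L/\varepsilon^2\rceil,\qquad\theta=16D\lambda .$$
Since $\delta/k\le1/4$, we have $k^2e^{-L}\le4^{-8}\delta$.

**Theorem 3.2.** *If $n\ge\theta$, there is an $(\varepsilon,\delta)$-DP single-pass protocol, with at most $\lceil\log_2k\rceil+1$ rounds and $O(\log k)$-bit messages, that gives unbiased estimates $\hat N_v$ for all $v\neq o$. For every real vector $g$ indexed by these nodes,*
$$\mathbb E\Big(\sum_{v\ne o}g_v(\hat N_v-N_v)\Big)^2=O\Big(\frac{D^5L}{\varepsilon^2}\Big)\|g\|_2^2 .$$
*Moreover, with probability at least $1-\delta$, $\max_v|\hat N_v-N_v|=O(D^3L/\varepsilon)$.*

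### 3.1 The Protocol

**The randomizer.** Its parameters are an ancestor-closed set $H$ of nodes containing $o$, and probabilities $q_u\le1/(4D)$ for $u\in H$. These sum to at most $1/2$ along any path from the root. For a node $v$, let $a(v)$ be the deepest $u\in H$ with $u\preceq v$.

A client holding $x$ first draws a seed $s=(j,h)$. Here $j$ is uniform in $\{1,\dots,D\}$. Independently, $h(v)=(-1)^{\langle\xi,\mathrm{code}(v)\rangle}$, where $\xi$ is a uniform bit vector and the nodes have distinct codes of $O(\log k)$ bits. Thus $\mathbb E[h(v)h(v')]=\mathbf 1[v=v']$.

The client reports $(U,s,b)$, choosing one of the following mutually exclusive roles independently of $s$.

- For each $u\preceq a(x)$, with probability $q_u$ she is a *$u$-clone*. She sets $U=u$ or $U=u^-$ with probability $1/2$ each, and takes $b$ to be an independent uniform sign.
- With the remaining probability she is *truthful*. She sets $U=a(x)$ and $b=h(x^{[j]})$. Here $x^{[j]}$ is the ancestor of $x$ at depth $j$, or $x$ itself if its depth is less than $j$.

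From each report the server computes, for $v\ne o$,
$$Y_v=\begin{cases}\dfrac{\mathbf 1[v\preceq U]}{\rho_v}, & v\in H,\\[3mm] \dfrac{D\,b\,h(v)\,\mathbf 1[U=a(v),\ j=\mathrm{depth}(v)]}{\sigma_{a(v)}}, & v\notin H,\end{cases}$$
where $\rho_v=1-q_v/2-\sum_{u\prec v}q_u$ and $\sigma_u=1-\sum_{t\preceq u}q_t$. Both normalizers are at least $1/2$.

**The batches.** Let $R=\min\{\lceil\log_2k\rceil,\lfloor\log_2(n/\theta)\rfloor\}$. For $r=0,\dots,R$, batch $r$ ends at position $\lfloor n/2^{R-r}\rfloor$. The batch sizes $n_r$ satisfy $n_0\ge\theta$ and $n_{r-1}\le n_r\le3n_{r-1}$.

Let $B_v^{(r)}$ be the number of clients in batch $r$ whose value $x$ satisfies $v\preceq x$. Let $\hat B_v^{(r)}$ be the sum of $Y_v$ over that batch. The final estimate is $\hat N_v=\sum_r\hat B_v^{(r)}$.

**Rounds $r\ge1$.** The server forms forecasts $F_o=n_r$ and $F_v=(n_r/n_{r-1})\hat B_v^{(r-1)}$ for $v\ne o$. It then uses
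$$H=\{v:F_u\ge\theta\text{ for all }u\preceq v\},\qquad q_u=4\lambda/F_u .$$
These are valid parameters whatever the earlier reports were.

**Round $0$.** There are two cases.

- In the *small case*, $R=\lfloor\log_2(n/\theta)\rfloor$, so $n_0<2\theta$. We use the randomizer above with $H=\{o\}$ and $q_o=4\lambda/n_0$.
- Otherwise we are in the *large case*, where $n\ge2k\theta$ and $n_0\le n/k$. We use $k$-ary randomized response $\mathcal R_0$. It reports a uniform leaf with probability $\gamma=k\lambda/n\le1/2$, and the true value otherwise. For a report $z$, put $Y_v=(\mathbf 1[v\preceq z]-\gamma k_v/k)/(1-\gamma)$, where $k_v$ is the number of leaves under $v$.

### 3.2 Analysis of Accuracy

Call a round *good* if its batch counts satisfy
$$2\lambda\le B_uq_u\le8\lambda\quad(u\in H),\qquad B_v\le2\theta\quad(v\notin H).\tag{2}$$
Round $0$ is good in the small case, and we call it good by convention in the large case.

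Conditioned on $\pi$ and on the earlier rounds, it is determined whether a round is good, and the reports in that round are independent. The next lemma is stated under this conditioning.

**Lemma 3.3.** *A client holding $x$ has $\mathbb EY_v=\mathbf 1[v\preceq x]$ and $|Y_v|\le2D$. The variance of $\sum_vg_v\hat B_v^{(r)}$ is at most $48D\theta\|g\|^2$ if round $r$ is good, and at most $8Dn_r\|g\|^2$ otherwise.*

*Proof.* Consider randomized response first. Unbiasedness and boundedness are immediate. The function $G(z)=\sum_{o\ne v\preceq z}g_v$ satisfies $|G|\le\sqrt D\|g\|$. One report therefore contributes variance at most $4\,\mathbb E(G(z)-G(x))^2\le16D\gamma\|g\|^2$. The claim follows from $n_0\gamma\le\lambda$.

Now consider the tree randomizer. The bound on $|Y_v|$ is again immediate.

Let $v\in H\setminus\{o\}$. Since $U\preceq x$, we have $Y_v=0$ unless $v\preceq x$. If $v\preceq x$, then $v\preceq U$ fails exactly when the client is a $u$-clone for some $u\prec v$, or is a $v$-clone who chooses $v^-$. Thus $\Pr[v\preceq U]=\rho_v$, as required.

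Let $v\notin H$. Clones contribute zero to $\mathbb EY_v$ because their signs are uniform. A truthful report contributes only if $a(x)=a(v)$, and then the client is truthful with probability $\sigma_{a(v)}$. For $j=\mathrm{depth}(v)$ we have $\mathbb E[h(v)h(x^{[j]})]=\mathbf 1[v\preceq x]$. Since $v\preceq x$ implies $a(x)=a(v)$, unbiasedness follows.

Split $\sum_vg_vY_v=Z_1+Z_2$ according to whether $v\in H$. At most $D$ terms of $Z_1$ can be nonzero, so Cauchy–Schwarz gives
$$\mathrm{Var}\,Z_1\le D\sum_{v\in H,\ o\ne v\preceq x}g_v^2\,\frac{1-\rho_v}{\rho_v}\le2D\sum_{v\in H,\ o\ne v\preceq x}g_v^2\sum_{u\preceq v}q_u .$$
The seed is independent of $U$, the signs $h(v)$ are orthonormal, and $b^2=1$. Hence
$$\mathbb EZ_2^2\le4D\sum_{v\notin H}g_v^2\Pr[U=a(v)].$$
Let $M_u$ be the expected number of reports in the batch with $U=u$. Summing $2\mathrm{Var}Z_1+2\mathbb EZ_2^2$ over the batch bounds the total variance by
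$$4D\sum_{o\ne v\in H}g_v^2\sum_{u\preceq v}B_vq_u+8D\sum_{v\notin H}g_v^2M_{a(v)} .$$
This is always at most $8Dn_r\|g\|^2$.

Suppose the round is good. Then $B_vq_u\le B_uq_u\le8\lambda$, so each inner sum in the first term is at most $\theta$. For $v\notin H$, the node $u=a(v)$ is an inner node. A truthful report with $U=u$ comes from a client under a child of $u$ that lies outside $H$, and there are at most $4\theta$ such clients. Every other report with $U=u$ comes from a clone of $u$ or of one of its children. Hence $M_u\le4\theta+24\lambda\le6\theta$, which proves the claim. ∎

**Lemma 3.4.** *Except with probability $\beta=8k^2e^{-L}$, every round is good and, for all $r$ and $v\ne o$,*
$$|\hat B_v^{(r)}-B_v^{(r)}|\le\sqrt{96D\theta L}+3DL.\tag{3}$$

*Proof.* By Lemma 3.3 and Bernstein's inequality, the probability that round $r$ is good and (3) fails for a given $v$ is at most $2e^{-L}$. The count $B_v^{(r)}$ is hypergeometric with mean $\mu_v^{(r)}=N_vn_r/n$. So, except with probability $2e^{-L}$,
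$$|B_v^{(r)}-\mu_v^{(r)}|\le\sqrt{2\mu_v^{(r)}L}+L\le\mu_v^{(r)}/100+51L.\tag{4}$$
There are at most $k$ rounds and $2k$ nodes, so these failures have total probability at most $\beta$. Assume none occurs. We show by induction that every round is good.

Suppose round $r-1$ is good. Since $DL\le2^{-18}\theta$, the right side of (3) is at most $\theta/24$. Use (3) in round $r-1$, (4) in rounds $r-1$ and $r$, and $n_r\le3n_{r-1}$. Dropping the superscript $r$, we get
$$|F_v-B_v|\le\theta/8+\mu_v/50+204L\le B_v/4+\theta/4.$$
The last step uses $\mu_v\le\frac{100}{99}(B_v+51L)$. At the root, $F_o=B_o$.

If $u\in H$, then $F_u\ge\theta$, so $\frac35F_u\le B_u\le\frac53F_u$. If $v\notin H$, then some $u\preceq v$ has $F_u<\theta$, so $B_v\le B_u\le\frac53\theta$. These inequalities imply (2). ∎

Given $\pi$, the errors of successive rounds are martingale differences. The estimates $\hat N_v$ are therefore unbiased, and
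$$\mathbb E\Big(\sum_vg_v(\hat N_v-N_v)\Big)^2\le\big(48(D+1)D\theta+8Dn\beta\big)\|g\|^2=O(D^5L/\varepsilon^2)\|g\|^2,$$
since $n\beta\le n\delta\le1$. Summing (3) over at most $D+1$ rounds gives the bound on the maximum error.

### 3.3 Analysis of Privacy

We begin with a version of the clone argument.

**Lemma 3.5.** *Let $\mu,\mu',\nu$ be distributions with $\mu,\mu'\le4\nu$ pointwise. Let $\varepsilon_1\le1$ and $f\ge128L/\varepsilon_1^2$. Shuffle one sample from $\mu$, or one from $\mu'$, with $f$ independent samples from $\nu$. The two resulting lists are $(\varepsilon_1,8e^{-L})$-indistinguishable.*

*Proof.* With respect to $\nu^{f+1}$, the first list has density $A=\frac1{f+1}\sum_i\mu(z_i)/\nu(z_i)$. This is an average of independent variables in $[0,4]$ with mean $1$. Define $A'$ similarly. By Hoeffding's inequality, each of the events $A>1+\varepsilon_1/4$ and $A'<1-\varepsilon_1/4$ has $\nu^{f+1}$-probability at most $e^{-L}$. Outside them, $A\le e^{\varepsilon_1}A'$. Since $A\le4$, they have total probability at most $8e^{-L}$ under the first list. The other direction is symmetric. ∎

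Let $\eta_u$ be the law of the report $(u,s,b)$ with a fresh seed and an independent uniform sign. A *null client*, whose value we denote by $\bot$, always reports from $\eta_o$. Put $\varepsilon'=\varepsilon/8$.

**Lemma 3.6.** *Fix $H$, $q$ and a set $J$ of clients such that*
$$q_u\cdot|\{i\in J:u\preceq x_i\}|\ge\lambda\qquad\text{for all }u\in H.\tag{5}$$
*Add to $J$ either a client holding any $x\in\mathcal D$ or a null client, and shuffle the reports. The two resulting lists are $(\varepsilon',11De^{-L})$-indistinguishable.*

*Proof.* A $u$-clone reports from $\nu_u=(\eta_u+\eta_{u^-})/2$, regardless of her value. Fix $u\in H$, and suppose the additional report has law $\mu$ or $\mu'$, both at most $4\nu_u$.

Condition on which members of $J$ are $u$-clones and on the reports of the other members. By (5) and a Chernoff bound, there are at least $\lambda/2$ such clones except with probability $e^{-\lambda/8}\le e^{-L}$. The full list is a post-processing of the shuffled list of their reports and the additional one. Lemma 3.5 with $\varepsilon_1=\varepsilon'/D$ therefore shows that replacing $\mu$ by $\mu'$ gives $(\varepsilon'/D,9e^{-L})$-indistinguishable lists. Call this a *step at $u$*.

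The report of a client holding $x$ is a mixture of her truthful law and the laws $\nu_u$ for $u\preceq a(x)$. The truthful law is at most $2\eta_{a(x)}\le4\nu_{a(x)}$. So each component is at most $4\nu_u$ for some $u\in H$, and a step at $u$ replaces it by $\eta_{u^-}$. For any $t\in H$, a step at $t$ replaces $\eta_t$ by $\eta_{t^-}$. Hence every component reaches $\eta_o$ within $D$ steps. The chain and mixture properties finish the proof, since $9e^{\varepsilon'}\le11$. ∎

In a good round that uses the tree randomizer, (5) holds after any one client is removed from the batch.

It remains to combine the rounds. This needs care in the large case, because round $0$ alone has too few clones to hide a client known to be in it. We use the fact that her position is secret.

*Proof of privacy in Theorem 3.2.* By symmetry, let the neighboring datasets differ in $x_1$. We compare the transcript with a distribution that does not depend on $x_1$.

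Let $m=n_0$ in the large case and $m=0$ in the small case. Draw a uniform sequence $i_1,\dots,i_m$ of distinct indices from $\{2,\dots,n\}$, and independent reports $z_t\sim\mathcal R_0(x_{i_t})$. Write $\omega=(i_{1:m},z_{1:m})$.

For $y\in\mathcal D\cup\{\bot\}$, let $M_y^\omega$ be the law of the following transcript. It begins with $z_{1:m}$. The protocol then continues on a random ordering of the unused clients in $\{2,\dots,n\}$ together with one extra client holding $y$. The distribution $\Pi=\mathbb E_\omega M_\bot^\omega$ does not depend on $x_1$.

Let $\beta(\omega)$ be the probability that the other members of the extra client's batch violate (5). This event depends only on the partition into batches and on the earlier rounds, so $\beta(\omega)$ is the same for every $y$. Condition on the partition and on those earlier rounds. The extra client's batch is uniformly ordered, and all later rounds are post-processing. By Lemma 3.6,
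$$M_y^\omega\text{ and }M_\bot^\omega\text{ are }\big(\varepsilon',\,11De^{-L}+\beta(\omega)\big)\text{-indistinguishable for every }y.\tag{6}$$
Drawing $\omega$ and running $M_{x_1}^\omega$ gives the real execution conditioned on client $1$ not being among the first $m$. That condition has probability at least $1/2$, so Lemma 3.4 gives $\mathbb E\beta(\omega)\le2\beta$.

To generate the real execution with client $1$ in position $t\le m$, put her in place of client $i_t$ and make $i_t$ the extra client. Reweighting $z_t$ accordingly, we see that the law of the real transcript is exactly
$$P_X=\mathbb E_\omega\Big[\Big(1-\frac mn\Big)M_{x_1}^\omega+\sum_{t=1}^mA_t\,M_{x_{i_t}}^\omega\Big],\qquad A_t=\frac{\Pr[\mathcal R_0(x_1)=z_t]}{n\Pr[\mathcal R_0(x_{i_t})=z_t]} .$$
Thus $P_X=\mathbb E_\omega[\Lambda\bar M^\omega]$, where $\Lambda=1-m/n+\sum_tA_t$ and $\bar M^\omega$ is a mixture of the laws $M_y^\omega$. By (6), the distributions $Q_X=\mathbb E_\omega\bar M^\omega$ and $\Pi$ are $(\varepsilon',11De^{-L}+2\beta)$-indistinguishable.

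Every output of $\mathcal R_0$ has probability at least $\gamma/k=\lambda/n$. Given $i_{1:m}$, the variables $A_t$ are therefore independent, lie in $[0,1/\lambda]$, and have mean $1/n$. By Bernstein's inequality, each tail of $\Lambda-1$ at $\alpha\ge\varepsilon'$ is at most
$$\exp\big(-\lambda\alpha^2/(2+\alpha)\big)\le\exp(-\lambda\varepsilon'\alpha/3).$$
It follows that $\Pr[\Lambda<1-\varepsilon']\le e^{-L}$ and, by integration, that $\mathbb E(\Lambda-1-\varepsilon')_+\le e^{-L}$. Hence for every event $E$,
$$(1-\varepsilon')\big(Q_X(E)-e^{-L}\big)\le P_X(E)\le(1+\varepsilon')Q_X(E)+e^{-L}.$$
So $P_X$ and $Q_X$ are $(2\varepsilon',e^{-L})$-indistinguishable.

For neighbors $X,X'$, apply the chain property to $P_X,Q_X,\Pi,Q_{X'},P_{X'}$. The resulting parameters are $6\varepsilon'\le\varepsilon$ and at most $2e(1+11D+16k^2)e^{-L}\le\delta$. ∎

### 3.4 From Trees to Arbitrary Workloads

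**Lemma 3.7.** *Let $d$ be a pseudometric on a finite set $Z$. Suppose every subset of size $s\ge2$ contains two elements with $d^2\le P/s$. Then there is a binary tree with leaf set $Z$ and depth at most $4\log|Z|$, together with labels $\ell(v)\in Z$ that equal $v$ at the leaves, such that*
$$\sum_{v\ne o}d(\ell(v),\ell(v^-))^2\le4P\log|Z| .$$

*Proof.* Start with every element active and forming its own tree. Proceed in phases until one active element remains.

In a phase that begins with $s\ge2$ active elements, repeatedly match the closest two unmatched ones while more than $s/2$ remain unmatched. This produces $\lceil s/4\rceil\le s/2$ pairs, each with $d^2\le2P/s$. Join the two trees of each pair under a new root labeled by one element of the pair, and deactivate the other element.

A phase adds at most $P$ to the sum and at most $1$ to the depth. It leaves at most $3s/4$ active elements. So there are at most $\log_{4/3}|Z|\le4\log|Z|$ phases. ∎

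*Proof of Theorem 3.1(a).* For a labeled tree and a query $w$, let $g^w_v=w(\ell(v))-w(\ell(v^-))$. Telescoping along each path gives
$$w(X)=n\,w(\ell(o))+\sum_{v\ne o}g^w_vN_v.\tag{7}$$
For every $\varphi$, Lemma 3.7 applied to $d_\varphi$ gives a tree of depth at most $4\log k$ with $\mathbb E_{w\sim\varphi}\|g^w\|^2\le4\,\mathrm{pack}(W)\log k$. There are finitely many trees and queries. By the minimax theorem, some distribution over trees of this depth satisfies $\mathbb E_T\|g^w\|^2\le4\,\mathrm{pack}(W)\log k$ for every $w\in W$.

The server draws $T$ from this distribution, runs the protocol of Theorem 3.2, and substitutes $\hat N_v$ for $N_v$ in (7). The tree is independent of the data, so privacy is preserved. Averaging the variance bound over $T$ gives the stated error. ∎

## 4 Lower Bounds

Theorem 3.1(b) is the following result applied to the $\varphi$ and $S$ that attain $\mathrm{pack}(W)$.

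**Theorem 4.1.** *Let $S\subseteq\mathcal D$ have size $s\ge2$, and let $n\ge C_2s\tau$. For any $(\varepsilon,\delta)$-DP shuffled protocol, any $\varphi$, and inputs drawn independently and uniformly from $S$,*
$$\mathbb E_{w\sim\varphi}\,\mathbb E(\hat w-w(X))^2\ge c\,\tau\,s\min_{x\ne y\in S}d_\varphi(x,y)^2 .$$

Privacy forces the count of each element of $S$ to remain uncertain. A curator can correlate these uncertainties so that they cancel in the queries of interest. After one shuffle, the clients are independent given the transcript, and each must be confused between well-separated values.

**Lemma 4.2.** *There is an absolute constant $c_0>0$ such that, in the setting of Theorem 4.1, the number $N_x$ of clients holding any given $x\in S$ satisfies $\mathbb E\,\mathrm{Var}(N_x\mid z)\ge c_0\tau/2$.*

The proof is in Appendix A.

*Proof of Theorem 4.1.* By conditional independence,
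$$\sum_i\sum_{\{x,y\}}p_i(x)p_i(y)=\frac12\sum_{x\in S}\sum_ip_i(x)(1-p_i(x))=\frac12\sum_{x\in S}\mathrm{Var}(N_x\mid z).$$
Average (1) over $w\sim\varphi$, bound each $d_\varphi(x,y)^2$ below by the minimum, and apply Lemma 4.2. This gives $c=c_0/4$. ∎

### 4.1 The Limits of Local Privacy and of Few Rounds

The protocol of Section 3 gives up local privacy and uses many rounds. We show that both choices are needed. Let
$$\Delta=\max_{x,y}\max_{w\in W}|w(x)-w(y)|,\qquad\Gamma=\min_{x\ne y}\max_{w\in W}|w(x)-w(y)|.$$

**Proposition 4.3.** *Suppose $\Gamma>0$. If the protocol run after the shuffle is locally $\varepsilon_0$-DP, meaning that $y_{1:n}\mapsto z$ is $(\varepsilon_0,0)$-DP, then*
$$\mathrm{err}(W)\ge\min\Big\{\frac{k\Delta^2ne^{-\varepsilon_0}}{16},\ \frac{n\Gamma^2}{4k^2}\Big\}.$$

*Proof.* Take $w$ attaining $\Delta$. Either a maximizer or a minimizer $x_*$ of $w$ satisfies $\sum_x(w(x)-w(x_*))^2\ge k\Delta^2/4$. Let $P$ be the equal mixture of the point mass at $x_*$ and the uniform distribution on $\mathcal D$. Local privacy gives $f_i(z,x_*)\ge e^{-\varepsilon_0}f_i(z,x)$ for every possible transcript. Hence $p_i(x_*)\ge ke^{-\varepsilon_0}p_i(x)$ for $x\ne x_*$.

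Suppose $\mathrm{err}(W)\le n\Gamma^2/(4k^2)$. For any $x\ne y$, applying (1) to a query that separates them by at least $\Gamma$ gives $\sum_i\mathbb Ep_i(x)p_i(y)\le n/(4k^2)$. Therefore, for $x\ne x_*$,
$$\sum_i\mathbb Ep_i(x)^2=\frac n{2k}-\sum_{y\ne x}\sum_i\mathbb Ep_i(x)p_i(y)\ge\frac n{4k}.$$
Now apply (1) to $w$ and keep only the pairs that contain $x_*$. This gives $\mathrm{err}(W)\ge ke^{-\varepsilon_0}\cdot\frac n{4k}\cdot\frac{k\Delta^2}4$. ∎

The privacy parameter certified by [FMT20, Theorem 3.1] is
$$\log\Big(1+\frac{e^{\varepsilon_0}-1}{e^{\varepsilon_0}+1}\Big(8\sqrt{e^{\varepsilon_0}\log(4/\delta)/n}+8e^{\varepsilon_0}/n\Big)\Big).$$
If $e^{\varepsilon_0}>n/\tau\ge3$, this exceeds $\log(1+4\varepsilon)>\varepsilon$. So when $n\ge k^3\tau\Delta^2/\Gamma^2$, every protocol certified by that bound has $ne^{-\varepsilon_0}\ge\tau$ and error at least $k\Delta^2\tau/16$. This is the order of the error of shuffled $k$-ary randomized response.

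**Proposition 4.4.** *Let $W$ be the threshold queries $\mathbf 1[x\ge t]$ on $\{0,1,\dots,k\}$, where $k$ is a power of two. Let $n\ge\max\{k,8\}$ and $\delta\le n^{-2}$. Every $(\varepsilon,\delta)$-DP single-pass protocol with $R$ rounds has*
$$\mathrm{err}(W)\ge\frac{k^{1/(2R)}-1}{8000}.$$

The proof is in Appendix B. Thresholds have constant packing number (Section 5.1). Thus, for constant $\varepsilon$ and with $n$ and $1/\delta$ polynomial in $k$, the accuracy of Theorem 3.1(a) requires $\Omega(\log k/\log\log k)$ rounds.

## 5 Applications

### 5.1 Counting Queries

Suppose all queries take values in $\{0,1\}$. A query *crosses* an edge $\{x,y\}$ if $w(x)\ne w(y)$. The crossing number $\kappa(W)$ is the minimum, over spanning trees on $\mathcal D$, of the largest number of edges crossed by one query. The following comparison uses the reweighting argument of [CW89].

**Proposition 5.1.** $\ \mathrm{pack}(W)/2\le\kappa(W)\le\mathrm{pack}(W)\log_2k+\log_2|W|$.

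*Proof.* For counting queries, $d_\varphi^2$ is itself a pseudometric. In this pseudometric an optimal tree has total length at most $\kappa(W)$. A tour that traverses each edge twice visits the elements of any set $S$ in some cyclic order. Hence $|S|\min_{x\ne y\in S}d_\varphi(x,y)^2\le2\kappa(W)$.

For the other inequality, give each query weight $1$ and make every element active. While $s\ge2$ elements are active, some two of them are separated by at most a $\mathrm{pack}(W)/s$ fraction of the total weight. Join them by an edge, deactivate one, and double the weight of every query that crosses the edge. The edges form a spanning tree. The final total weight is at most $|W|\prod_{s=2}^k(1+\mathrm{pack}(W)/s)\le|W|k^{\mathrm{pack}(W)}$, and a query that crosses $t$ edges has weight $2^t$. ∎

So for $n\ge C_2k\tau$, the optimal squared error of every family of counting queries is $\kappa(W)\tau$, up to factors polylogarithmic in $k$ and $|W|$.

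**Frequencies and intervals.** The path through an ordered domain shows that $\kappa\le2$ for points, thresholds and intervals. Moreover, Theorem 3.2 with a balanced tree estimates all $k$ counts simultaneously to within $O(\log^3k\cdot\log(k/\delta)/\varepsilon)$ with probability $1-\delta$. This needs only $n\ge\theta$, so $k$ may be much larger than $n$.

**Halfspaces.** For fixed $d\ge2$, any $k$ points of $\mathbb R^d$ have a spanning tree in which every halfspace crosses $O(k^{1-1/d})$ edges [CW89]. For a matching example, take the grid $\{1,\dots,m\}^d$ with $k=m^d$. Let $\varphi$ be uniform on the $d(m-1)$ nontrivial queries $\mathbf 1[x_j\le t]$. Distinct grid points have $d_\varphi^2\ge1/(dm)$, so $\mathrm{pack}(W)\ge k^{1-1/d}/d$. The worst-case error is therefore $\tilde\Theta(k^{1-1/d}\tau)$. The same exponent is optimal in the central model [MN12].

**Boxes.** On the same grid, the queries just used are also axis-parallel boxes. A box crosses at most $2dm^{d-1}$ grid edges, so the optimal error is again $\tilde\Theta(k^{1-1/d}\tau)$. In contrast, polylogarithmic error is achievable with several unlinkable messages per client [GGK+19]. Already for rectangles, no amount of interaction after one shuffle can replace unlinkability.

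### 5.2 Summation over an Arbitrary Set

In low dimension the characterization extends to infinite domains. For a bounded set $K\subset\mathbb R^d$ with at least two points, let
$$\mathrm{pack}_N(K)=\sup\Big\{|S|\min_{x\ne y\in S}\|x-y\|_2^2\ :\ S\subseteq K,\ 2\le|S|\le N\Big\}.$$

**Theorem 5.2.** *Let $n\ge C\log^3(nd)\log(nd/\delta)/\varepsilon^2$ for a large absolute constant $C$, and let $N=\lfloor n/(C_2\tau)\rfloor$. Every $(\varepsilon,\delta)$-DP shuffled protocol for summing $n$ vectors from $K$ has worst-case expected squared Euclidean error at least $c\tau\,\mathrm{pack}_N(K)$. There is an $(\varepsilon,\delta)$-DP single-pass protocol with error*
$$O\Big((d^2+\log n)\log^5(nd)\,\frac{\log(nd/\delta)}{\varepsilon^2}\Big)\,\mathrm{pack}_N(K).$$

*Proof.* The hypothesis ensures $N\ge2$. For the lower bound, apply Theorem 4.1 with $\varphi$ uniform on the coordinates, and multiply by $d$.

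For the upper bound, put $P=\mathrm{pack}_N(K)$ and $r^2=P/N$. Let $Z\subseteq K$ be a maximal set with pairwise distances greater than $r$. Then $|Z|<N$, and every $x\in K$ is within distance $r$ of some $\zeta\in Z$.

Since $\|x-\zeta\|_1\le r\sqrt d$, a client can round $x$ without bias to one of the $2d$ points $\zeta\pm r\sqrt d\,e_j$. We treat these points, over all $\zeta$, as $2d|Z|$ distinct symbols. Independent rounding preserves the privacy of the protocol applied afterwards. It contributes total variance at most $ndr^2=O(d\tau P)$.

Build a tree on $Z$ by Lemma 3.7. Replace each leaf $\zeta$ by a balanced binary tree whose leaves are labeled by its $2d$ rounding points and whose inner nodes are labeled $\zeta$. The depth is $O(\log(nd))$, and
$$\sum_{v\ne o}\|\ell(v)-\ell(v^-)\|^2\le4P\log N+2dN\cdot dr^2=P(4\log N+2d^2).$$
Run the protocol of Theorem 3.2 once and use (7) for each coordinate. Adding the coordinate variances and the rounding variance gives the claim. ∎

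For the unit ball in fixed dimension, the largest possible separation of $s$ points is $\Theta(s^{-1/d})$, by comparing volumes. Hence $\mathrm{pack}_N=\Theta(\max\{1,N^{1-2/d}\})$. The optimal squared error is $\tilde\Theta(\tau)$ for $d\le2$, and $\tilde\Theta(n^{1-2/d}\tau^{2/d})$ for $d\ge3$. With a fixed randomizer the exponent of $n$ is $d/(d+2)$ [AFN+24], so for $d\ge2$ adaptivity is worth exactly two dimensions.

## A Proof of Lemma 4.2

Write $N=N_x$, and let $\mu(z)$ and $V(z)$ be its conditional mean and variance. Put $c_0=1/(512e^{16})$. It suffices to derive a contradiction from $\Pr[V\le c_0\tau]\ge1/2$. We do so by bounding the probability of
$$\mathcal E=\{V(z)\le c_0\tau,\ \ N-\mu(z)\ge g/2\}$$
from both sides, where $l=\log(1/\delta)$ and $g=\lfloor l/(4\varepsilon)\rfloor$.

Since $1/\delta\ge n\ge C_2s\tau$, taking $C_2$ large makes $\delta$ smaller than any given constant. In particular, $g\ge l/(8\varepsilon)$. Also $g\le\sqrt{l\tau}\le\sqrt{l/\delta}$, so $g\delta\le\delta^{1/4}/8$.

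**Upper bound.** By Lemma 2.2, given $z$ the count $N$ is a sum of independent Bernoulli variables. So for $\alpha>0$,
$$\Pr[N-\mu\ge g/2\mid z]\le\exp\big(V(e^\alpha-1-\alpha)-\alpha g/2\big).$$
Take $\alpha=16\varepsilon$. Then $\alpha g/2\ge l$ and $e^\alpha-1-\alpha\le128e^{16}\varepsilon^2$. When $V\le c_0\tau$, the exponent is at most $-3l/4$. Hence $\Pr[\mathcal E]\le\delta^{3/4}$.

**Lower bound.** Let $M=n/s$ and $b(j)=\Pr[N=j]$, and let $K_j$ be the law of $z$ given $N=j$. Define
$$J=\{j\in\mathbb Z:|j-M|\le3\sqrt M\},\qquad E_j=\{z:V(z)\le c_0\tau,\ \mu(z)\le j+g/2\}.$$
Chebyshev's inequality gives $\Pr[N\notin J]\le1/9$. Applied conditionally on $z$, it gives $\Pr[V\le c_0\tau,\ \mu>N+g/2]\le4c_0\tau/g^2\le1/8$. Therefore
$$\sum_{j\in J}b(j)K_j(E_j)\ge\frac12-\frac19-\frac18\ge\frac14.\tag{8}$$

Let $t=3\sqrt M+g$. Since $M\ge C_2\tau$, we have $t/M\le\varepsilon/3$ for large $C_2$. For $j\in J$ this gives $j+g\le n$, and for $j\le i<j+g$,
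$$\frac{b(i+1)}{b(i)}=\frac{n-i}{(i+1)(s-1)}\ge\frac{M-t}{M+t}\ge e^{-\varepsilon}.$$
Hence $b(j+g)\ge e^{-g\varepsilon}b(j)\ge\delta^{1/4}b(j)$.

Take a dataset conditioned on $N=i$ and change a uniformly chosen entry different from $x$ into $x$. The result has the law of a dataset conditioned on $N=i+1$. So $K_i$ and $K_{i+1}$ are $(\varepsilon,\delta)$-indistinguishable, and the chain property gives $K_{j+g}(E_j)\ge\delta^{1/4}K_j(E_j)-g\delta$.

If $N=j+g$ and $z\in E_j$, then $\mathcal E$ occurs. Combining these facts with (8),
$$\Pr[\mathcal E]\ge\sum_{j\in J}b(j+g)K_{j+g}(E_j)\ge\delta^{1/4}\Big(\frac{\delta^{1/4}}4-g\delta\Big)\ge\frac{\delta^{1/2}}8 .$$
For small $\delta$ this contradicts $\Pr[\mathcal E]\le\delta^{3/4}$. ∎

## B Proof of Proposition 4.4

Write $V=\mathrm{err}(W)$. Fix a round with $m$ clients that is preceded by $t$ clients. We show that
$$m\le8000\,V\max\{t,\,n/\sqrt k\}.\tag{9}$$
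This suffices. The maximum in (9) starts at $n/\sqrt k$, grows by a factor of at most $1+8000V$ in each round, and ends at $n$.

Put $f=1/(2\max\{1,t\})$. If $V>mf/4000$, then (9) holds because $n/\sqrt k\ge1$. So assume $V\le mf/4000$.

Let $\mathcal R$ be the random choice of randomizer made in this round when all earlier clients hold $0$. Write $\mathcal R_x(z)$ for the probability of report $z$ on input $x$, and $\mathcal R_I(z)$ for its average over $x\in I$.

For $I\subseteq[k]=\{1,\dots,k\}$, draw the inputs independently, equal to $0$ with probability $1-f$ and uniform on $I$ otherwise. All earlier clients hold $0$ with probability at least $1/2$. For a counting query $w$, let $A_j(z)$ be the probability under $\mathcal R$ that a client has $w=j$ and reports $z$. Her expected posterior variance is $\sum_zA_0A_1/(A_0+A_1)\ge\frac12\sum_z\min\{A_0,A_1\}$. Lemma 2.2 gives
$$V\ge\frac m4\,\mathbb E\sum_z\min\{A_0(z),A_1(z)\}.\tag{10}$$

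**Reports nearly identify their inputs.** Let $I$ be a dyadic interval with halves $I_0,I_1$, and apply (10) to the threshold between them. The optimal error in distinguishing the halves from one report is $e_I=\frac12\sum_z\min\{\mathcal R_{I_0}(z),\mathcal R_{I_1}(z)\}$. By (10), $\mathbb Ee_I\le4V/(mf)\le10^{-3}$.

Now draw $x$ uniformly from $[k]$ and $z\sim\mathcal R_x$. Apply Fano's inequality to each bit of $x-1$ given the more significant bits. This bounds the conditional entropy of $x$ given $(\mathcal R,z)$ by $\frac18\log_2k$ bits. By Markov's inequality, with probability at least $3/4$ the posterior probability of $x$ is at least $k^{-1/2}$, that is,
$$\mathcal R_x(z)\ge\sqrt k\,\mathcal R_{[k]}(z).\tag{11}$$

**Clients holding $0$ must imitate these reports.** Fix $x$. Let $p$ be the probability, over $\mathcal R$ and $z\sim\mathcal R_x$, that $\mathcal R_x(z)>6n\mathcal R_0(z)$. Consider the event that some report in the round satisfies this inequality for the randomizer in use. Its probability is at least $mp/n$ on the dataset $(x,0,\dots,0)$, and at most $mp/(6n)$ on the all-zero dataset. Privacy gives $mp/n\le e\cdot mp/(6n)+\delta$, so $p\le2n\delta\le1/4$.

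Together with (11), this shows that $\mathcal R_0(z)\ge\sqrt k\,\mathcal R_{[k]}(z)/(6n)$ with probability at least $1/2$ over $\mathcal R$ and $z\sim\mathcal R_{[k]}$. Apply (10) with $I=[k]$ and the query $\mathbf 1[x\ge1]$:
$$V\ge\frac m4\,\mathbb E\sum_z\min\Big\{\frac{\mathcal R_0(z)}2,\ f\,\mathcal R_{[k]}(z)\Big\}\ge\frac m8\min\Big\{\frac{\sqrt k}{12n},\ f\Big\}.$$
Since $V<mf/8$, we conclude that $m\le96Vn/\sqrt k$, which proves (9). ∎
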